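# TAIL PROBABILITIES OF MONOTONE STATISTICS UNDER THE DEPENDENT BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependent bootstrap draws $m$ items without replacement from $k$ copies of $n$ real observations. We show that every tail probability of a statistic that is monotone in the resampled values is at most $\min\{n,\,m^{Cm/(nk)}\}$ times the same probability under Efron's bootstrap. For $m=n$ the best factor lies between $n^{c/k}$ and $n^{C/k}$, where $c,C>0$ are absolute constants. It therefore stays bounded exactly when $k$ is at least of order $\log n$. As a consequence, Baum–Katz type results for monotone statistics pass from Efron's bootstrap to the dependent one, with a loss of at most 1 in the exponent.

**Key words.** dependent bootstrap, monotone statistics, sampling without replacement, comparison inequalities, complete convergence

## 1. Introduction

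This paper asks whether convergence rates for the dependent bootstrap have to be proved separately from those for the classical bootstrap. We show that for monotone statistics they do not, and we estimate the price of passing from one procedure to the other.

Let $\{X_n,n\ge1\}$ be real random variables on $(\Omega,\mathcal F,\mathbf P)$, with an arbitrary joint distribution. Efron's [4] bootstrap sample $\{X^{*(\omega)}_{n,j},1\le j\le m(n)\}$ is drawn with replacement from $X_1(\omega),\dots,X_n(\omega)$. The *dependent bootstrap* sample $\{\widehat X^{(\omega)}_{n,j},1\le j\le m(n)\}$ of Smith and Taylor [13] is drawn without replacement from an urn holding $k(n)$ copies of each of these observations.

Li, Rosalsky, and Ahmed [10] obtained Baum–Katz type rates for Efron's bootstrapped means. Volodin, Ordóñez Cabrera, and Hu [16] proved the analogue for the dependent bootstrap. Under growth conditions on $\max_{i\le n}|X_i|$ and $\sum_{i\le n}X_i^2$, they showed that
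$$\sum_{n=1}^\infty n^r\,\mathbf P\Big\{\Big|\frac1{m(n)}\sum_{j=1}^{m(n)}\widehat X^{(\omega)}_{n,j}-\frac1n\sum_{i=1}^nX_i(\omega)\Big|\ge\varepsilon a_n\Big\}<\infty \tag{1}$$
for all real $r$, all $\varepsilon>0$, and almost all $\omega$. Further results of this kind are due to Rosalsky and Wu [12].

The number of copies does not enter the growth conditions of [16], which suggests that the two procedures can be compared directly. Proposition 2 of [16] is such a comparison: an orthant is never more probable under the dependent bootstrap than under Efron's. Orthants are the simplest monotone sets, and the event in (1) is a union of two monotone sets. So are the deviation events of quantiles, trimmed means, M-estimators of location with a monotone score, and the Hodges–Lehmann estimator. How much more probable can the dependent bootstrap make a general monotone set?

The comparisons known to us do not answer this question. Hoeffding's theorem [6] and its extensions [1], [11] concern convex functions of sums, so they transfer moment bounds rather than probabilities. The bounds in total variation and relative entropy [2], [8], [14] give no relative control of small probabilities. The large deviation principle of [15] does not detect powers of $n$. The supremum of the likelihood ratio applies to all sets, but for $m=n$ and distinct observations it is at least $e^{(n-1)/(2k)}$.

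Our main result is that, on monotone sets and for $m=n$, this exponential factor is replaced by a power of $n$ whose exponent has exact order $1/k$. Section 2 gives two bounds that are at most linear in the sample sizes. Section 3 contains the main tool, an estimate of the effect of one repeated draw. The theorem and its consequences for series such as (1) are in section 4.

## 2. Dependent bootstrap and monotone statistics

Fix observations $x_1\le\dots\le x_n$ and positive integers $k$ and $m\le nk$. Put
$$N=nk,\qquad f=m/N.$$
The items in the urn are labeled $1,\dots,N$, and item $i$ has value $x_{\lceil i/k\rceil}$. We write $\mathbf E_k,\mathbf P_k$ for $m$ draws without replacement and $\mathbf E_\infty,\mathbf P_\infty$ for $m$ draws with replacement.

A function $g:\mathbf R^m\to\mathbf R$ is *monotone* if it is nondecreasing in all its arguments or nonincreasing in all of them. A set is monotone if its indicator is. Let $\rho(n,m,k)$ be the least constant such that
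$$\mathbf E_k\,g\le\rho(n,m,k)\,\mathbf E_\infty\,g$$
for all observations and all monotone $g\ge0$.

In proving upper bounds we may assume that $g$ is nondecreasing, by changing the signs of the observations. We may also assume that $g$ is symmetric, because both samples are exchangeable. We then regard $g$ as a function of the multiset of labels drawn. One list *dominates* another of the same length if it is termwise at least as large after both are sorted.

**PROPOSITION 1.** *We have $\rho(n,m,k)\le n$.*

*Proof.* Make $N$ draws with replacement from the $n$ indices, and let $K_j$ be the number of draws of the index $n-j+1$. Choosing $m$ of these $N$ draws without replacement produces Efron's sample.

Consider the event that $K_1+\dots+K_j\ge jk$ for all $j\le n$. Some cyclic shift of $(K_1,\dots,K_n)$ has this property: start just after a minimum of the partial sums of $K_j-k$. By exchangeability, the event has probability at least $1/n$.

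On this event the list of $N$ values drawn dominates the list of values in the urn. Choosing the same $m$ positions in the two sorted lists shows that the conditional expectation of $g$ is at least $\mathbf E_kg$. Since $g\ge0$, we get $\mathbf E_\infty g\ge n^{-1}\mathbf E_kg$. ∎

The next proof combines the usual coupling of the two sampling schemes (see [11]) with the cycle lemma of Dvoretzky and Motzkin [3]. That lemma states that, for $m+1$ integers with sum $-1$, exactly one of the $m+1$ cyclic shifts has its first $m$ partial sums nonnegative.

**PROPOSITION 2.** *We have $\rho(n,m,k)\le1+(m-1)f/2$.*

*Proof.* Draw $m$ items with replacement, and let $m-z$ be the number of different items obtained. Add $z$ of the undrawn items, chosen uniformly, to form a set $S$ of size $m$. Let $V_j$ be the number of times the $j$th largest item of $S$ was drawn.

The construction is invariant under permutations of the items. Hence $S$ is uniform, and $V=(V_1,\dots,V_m)$ is exchangeable and independent of $S$. The draws dominate $S$ on the event
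$$B=\{V_1+\dots+V_j\ge j\ \text{ for all } j\le m\}.$$

Condition on the multiset of entries of $V$, of which exactly $z$ are zero. Append one more zero and arrange the $m+1$ numbers at random. By the cycle lemma, applied after subtracting 1 from each number, the inequalities defining $B$ hold with probability $1/(m+1)$.

These inequalities force the last number to be zero. The last number is zero with probability $(z+1)/(m+1)$, and in that case the first $m$ numbers are a uniform arrangement of $V$. Thus the conditional probability of $B$ is $1/(z+1)$, and Jensen's inequality gives
$$\mathbf E_\infty g\ge\mathbf P(B)\,\mathbf E_kg=\mathbf E\frac1{1+z}\,\mathbf E_kg\ge\frac{\mathbf E_kg}{1+\mathbf Ez}.$$
Finally, $\mathbf Ez\le\binom m2/N$. ∎

## 3. Auxiliary lemmas

Logarithms are natural unless a base is shown, and $I\{\cdot\}$ denotes an indicator.

We need the FKG inequality [5] in the following form. Under the uniform law on a finite distributive lattice, a nondecreasing function and a nonincreasing function have nonpositive covariance. This applies to the subsets of a given size of $\{1,\dots,M\}$, ordered by domination, because increasing tuples are closed under termwise minimum and maximum.

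The first lemma is the key step. Its error term is proportional to the expectation itself, however small that expectation is.

**LEMMA 1.** *There is an absolute constant $C_0$ with the following property. Let $u\ge2$ and $M\ge8u$, and let $Z_1,\dots,Z_u$ be drawn without replacement from $\{1,\dots,M\}$. If $g\ge0$ is symmetric and nondecreasing on $\{1,\dots,M\}^u$, then*
$$\mathbf Eg(Z_1,\dots,Z_{u-1},Z_1)\ge\Big(1-C_0\frac{\log u}u\Big)\mathbf Eg(Z_1,\dots,Z_u).$$

*Proof.* Put $v=u-1$. The sample can be drawn from a uniformly chosen subset of size $8v$. Conditioning on this subset and relabeling, we see that it suffices to treat $M=8v$. Let
$$Y=\{Z_1,\dots,Z_v\},\qquad Z=Y\cup\{Z_u\},\qquad G(x)=g(Z_1,\dots,Z_v,x).$$
The function $G$ is nonnegative and nondecreasing. The two expectations to be compared are
$$a=\mathbf Eg(Z)=\frac1{7v}\mathbf E\sum_{x\notin Y}G(x),\qquad b=\frac1v\mathbf E\sum_{x\in Y}G(x).$$

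*Step 1: division into blocks.* For $1\le l<M$ put $L_l=\{1,\dots,l\}$, $R_l=\{l+1,\dots,M\}$, and
$$S(l)=8|Y\cap L_l|-l=(M-l)-8|Y\cap R_l|.$$
Summation by parts gives
$$7v(a-b)=\mathbf E\sum_{l=1}^{M-1}S(l)\big(G(l+1)-G(l)\big). \tag{2}$$
For each power of two $t$ with $1\le t\le4v$, define a *lower block* and an *upper block* by
$$\{l\le4v:\ t\le l<2t\},\qquad\{l>4v:\ t\le M-l<2t\}.$$
The nonempty blocks partition the range of summation, and there are at most $2\log_2(8v)$ of them.

Fix a block $J=\{l_1,\dots,l_2\}$. Let $\Sigma_J$ be its part of the sum in (2), and put $\Delta=G(l_2+1)-G(l_1)$. The lemma will follow from the estimate
$$\mathbf E\Sigma_J\le12000\,a. \tag{3}$$

*Step 2: crowded samples.* Let $O$ consist of the $t$ smallest items if $J$ is a lower block, and of the $t$ largest items otherwise. Call $Y$ *crowded* if $|Y\cap O|>t/2$.

If $J$ is an upper block and $Y$ is crowded, then $S(l)<2t-4t<0$ on $J$, so $\Sigma_J\le0$.

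If $J$ is a lower block, then $S(l)\le14t$ on $J$. At least $3v$ items greater than $4v$ lie outside $Y$, whence
$$\Delta\le G(l_2+1)\le\frac1{3v}\sum_{x\notin Y}G(x)=\frac73\,\mathbf E[g(Z)\mid Y].$$
The count $|Z\cap O|$ is then a nonincreasing function of $Z$, and its mean and variance are at most $t/4$. The FKG and Chebyshev inequalities give
$$\mathbf E\big[\Sigma_J\,I\{Y\text{ crowded}\}\big]\le\frac{98t}3\,\mathbf E\big[g(Z)I\{|Z\cap O|>t/2\}\big]\le\frac{98t}3\cdot\frac4t\,a\le131a. \tag{4}$$
Thus the bound $131a$ holds for blocks of both kinds.

*Step 3: random halving.* Define
$$D_l=\sum_{x\in L_l\setminus Y}\ \sum_{y\in R_l\setminus Y}\big(G(y)-G(x)\big).$$
All terms of this sum are nonnegative. If $Y$ is not crowded, then at least $t/2$ items of $O$ lie outside $Y$, as do at least $3v$ items of the opposite half of $\{1,\dots,M\}$. For $l\in J$, each pair of such items contributes at least $\Delta$ to $D_l$. Hence, in this case,
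$$\Delta\le D_l/(tv)\qquad\text{for every }l\in J. \tag{5}$$

As in the usual symmetrization arguments, let $A$ contain each element of $Y$ independently with probability $1/2$. Put
$$S_A(l)=\begin{cases}16|A\cap L_l|-l&\text{for a lower block},\\ (M-l)-16|A\cap R_l|&\text{for an upper block}.\end{cases}$$
Let $\lambda$ be the first point of $J$ at which $S_A$ is maximal, and let $w=\max\{S_A(\lambda),0\}$. Both $\lambda$ and $w$ are functions of $A$ alone.

For $l\in J$ we have $S(l)=\mathbf E[S_A(l)\mid Y]\le\mathbf E[w\mid Y]$. Therefore $\Sigma_J\le\Delta\,\mathbf E[w\mid Y]$. By (5) and the nonnegativity of $wD_\lambda$,
$$\mathbf E\big[\Sigma_J\,I\{Y\text{ not crowded}\}\big]\le\frac{\mathbf E[wD_\lambda]}{tv}. \tag{6}$$

*Step 4: averaging over the choice of $Z_u$ in $Z$.* Write $L=L_\lambda$, $R=R_\lambda$, $h_L=|L\setminus Z|$, and $h_R=|R\setminus Z|$. If $Z_u\in R$, then $|L\setminus Y|=h_L$. If $Z_u\in L$, then $|R\setminus Y|=h_R$. Given $Y$ and $A$, the item $Z_u$ is uniform on the $7v$ items outside $Y$. Hence
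$$\mathbf E[wD_\lambda]=7v\,\mathbf E\big[g(Z)\,w\,\big(h_LI\{Z_u\in R\}-h_RI\{Z_u\in L\}\big)\big].$$

Given $Z$, each pair $(x,A)$ with $x\in Z$ and $A\subset Z\setminus\{x\}$ occurs as $(Z_u,A)$ with probability $(2/u)2^{-u}$. We sum over $x$, and from now on let $A$ be a uniform subset of the whole of $Z$. With $B=Z\setminus A$, this gives
$$\mathbf E[wD_\lambda]=\frac{7v}u\,\mathbf E[g(Z)\,wK],\qquad K=2h_L|B\cap R|-2h_R|B\cap L|. \tag{7}$$

For a set $F$ put $e(F)=|A\cap F|-|B\cap F|$. Given $Z$, and for fixed $F$, this is a sum of $|Z\cap F|$ independent random signs. Since $2|B\cap F|=|Z\cap F|-e(F)$, we have
$$K=h_L|Z\cap R|-h_R|Z\cap L|+h_Re(L)-h_Le(R),$$
where
$$h_L|Z\cap R|-h_R|Z\cap L|=u|L|-M|Z\cap L|=M|Z\cap R|-u|R|.$$

Suppose that $w>0$. For a lower block $w=8|Z\cap L|+8e(L)-|L|$, so
$$K=-vw+|L|+(M+h_R)e(L)-h_Le(R).$$
For an upper block $w=|R|-8|Z\cap R|-8e(R)$, so
$$K=-vw-|R|-(M+h_L)e(R)+h_Re(L).$$
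In both cases $K\le v(\Gamma-w)$. Here, for a lower block,
$$\Gamma=4+16\max_{l\in J}|e(L_l)|+\frac{2t}v\max_{l\in J}|e(R_l)|,$$
and for an upper block $L_l$ and $R_l$ are interchanged. It follows that $wK\le v\Gamma^2/4$, and this also holds when $w=0$.

By Doob's $L^2$ inequality and the bounds $t\le4v$ and $u\le2v$, for every value of $Z$,
$$\mathbf E[\Gamma^2\mid Z]\le3\Big(16+256\cdot8t+\frac{4t^2}{v^2}\cdot4u\Big)\le6576\,t.$$
Thus (7) is at most $11508\,vt\,a$. Together with (4) and (6), this proves (3). ∎

The second lemma uses Lemma 1 to double the number of copies.

**LEMMA 2.** *Suppose that $m\ge2$, $m\ge4C_0\log m$, and $f\le1/8$. Then, for every monotone $g\ge0$,*
$$\mathbf E_kg\le m^{(C_0+2)f}\,\mathbf E_{2k}g.$$

*Proof.* Assume that $g$ is symmetric and nondecreasing. View the urn with $2k$ copies as holding two clones of each of the $N$ items. Let $z$ be the number of items both of whose clones are drawn. Then
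$$\mathbf Ez=\frac{m(m-1)}{2(2N-1)}\le\frac{mf}4.$$
Given $z=j$, the items drawn twice and the items drawn once form a uniform pair of disjoint sets of sizes $j$ and $m-2j$. Let $\gamma_j$ be the corresponding conditional expectation of $g$, so that $\gamma_0=\mathbf E_kg$.

For $j+1\le m/4$, condition on the $j$ doubled items and apply Lemma 1 with $u=m-2j\ge m/2$ and $M=N-j\ge8u$. This gives
$$\gamma_{j+1}\ge(1-\delta)\gamma_j\ge e^{-2\delta}\gamma_j,\qquad\delta=\frac{2C_0\log m}m\le\frac12.$$
Also $\mathbf P\{z\le m/4\}\ge1-f$ and $\mathbf E[z\mid z\le m/4]\le mf/4$. By Jensen's inequality,
$$\mathbf E_{2k}g\ge(1-f)e^{-\delta mf/2}\gamma_0=(1-f)\,m^{-C_0f}\,\mathbf E_kg.$$
It remains to note that $1-f\ge m^{-2f}$. ∎

The last two lemmas give the lower bound, by replacing one draw at a time in Lindeberg's manner. For $1\le s\le m$, let $\mathbf H_s$ denote expectation under the following scheme for $Z=(Z_1,\dots,Z_m)$. The first $s$ items are drawn without replacement. The others are drawn with replacement from the full urn, independently of the first $s$. Thus $\mathbf H_1=\mathbf E_\infty$ and $\mathbf H_m=\mathbf E_k$. Put
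$$Z'=(Z_1,Z_1,Z_3,\dots,Z_m),\qquad Z''=(Z_2,Z_2,Z_3,\dots,Z_m).$$

**LEMMA 3.** *For symmetric $g$ and $1\le s<m$,*
$$\mathbf H_sg-\mathbf H_{s+1}g=\frac s{2N}\,\mathbf H_{s+1}\big[g(Z')+g(Z'')-2g(Z)\big].$$

*Proof.* Under $\mathbf H_s$, draw $s+1$ repeats one of the first $s$ items with probability $s/N$. Given that it does not, the sample follows the scheme $\mathbf H_{s+1}$. Given that it does, the multiset drawn has the law that $Z'$, and equally $Z''$, has under $\mathbf H_{s+1}$. ∎

**LEMMA 4.** *There is an absolute constant $c>0$ with the following property. If $m,n\ge2$ and the observations are distinct, then some nonincreasing $g$ with $0<g\le1$ satisfies*
$$\mathbf E_kg\ge\frac1n\qquad\text{and}\qquad\mathbf E_kg\ge(\min\{m,n\})^{cf}\,\mathbf E_\infty g.$$

*Proof.* Let $\ell=\lfloor\log_2\min\{m,n\}\rfloor$. For $1\le j\le\ell$ put
$$n_j=2^{\lfloor\log_2n\rfloor-j},\qquad p_j=n_j/n\le\tfrac12,\qquad\mu_j=mp_j\ge\tfrac12,\qquad\chi_j(y)=I\{y\ge x_{n-n_j+1}\}.$$
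The function $\varphi(t)=\log(1+e^t)$ is positive, increasing, convex, and 1-Lipschitz. For a constant $0<\theta\le1/10$ to be chosen, define on $\mathbf R^m$
$$\xi_j=\mu_j^{-1/2}\Big(\sum_{i=1}^m\chi_j(y_i)-\mu_j\Big),\qquad U=\sum_{j=1}^\ell\varphi(\xi_j),\qquad g=e^{-\theta U}.$$
These functions are applied to items through their values.

Put $\psi=\sum_j\mu_j^{-1/2}\chi_j$. The sets $\{\chi_j=1\}$ are nested, so replacing one argument $y$ by $y'$ changes $U$ by at most $|\psi(y)-\psi(y')|$. Moreover,
$$0\le\psi<5,\qquad\mathbf E\psi(Z_1)^2=\frac1m\sum_{i,j=1}^{\ell}2^{-|i-j|/2}\le\frac{6\ell}m. \tag{8}$$

Fix $1\le s<m$ and write $\mathbf E=\mathbf H_{s+1}$. Since $\mathbf E\xi_j^2\le1$, we have $\mathbf EU\le2\ell$, and so $\mathbf Eg\ge e^{-2\theta\ell}$. For $s=m-1$ this gives the first assertion.

Next we show that weighting by $g$ leaves the $\xi_j$ bounded on average. For any signs $\sigma_j$, the variable $\frac1{10}\sum_j\sigma_j\xi_j$ is a sum over the $m$ draws of centered terms. By (8), each term is bounded by 1 and has variance at most $0.06\ell/m$. By Hoeffding [6, Theorem 4], the expectation of a continuous convex function of a sum sampled without replacement does not exceed its value with replacement. We apply this to the first $s+1$ draws, use $e^t\le1+t+t^2$ for $|t|\le1$, and sum over the signs to obtain
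$$\mathbf E\exp\Big\{\frac1{10}\sum_j|\xi_j|\Big\}\le2^\ell e^{0.06\ell}\le e^\ell.$$
The density $g/\mathbf Eg$ is at most $e^\ell$. Jensen's inequality under this density gives $\mathbf E[g\sum_j|\xi_j|]\le20\ell\,\mathbf Eg$. By Markov's inequality,
$$\sum_j\mathbf E\big[gI\{|\xi_j|\le40\}\big]\ge\frac\ell2\,\mathbf Eg. \tag{9}$$

The conditional law of $Z$ given $(Z_1,Z_2)$ can be obtained from an unconditioned sample as follows. Apply to its first $s+1$ entries two successive transpositions of labels that put the prescribed items in the first two places. This changes at most two elements of the multiset. Hence $U$ changes by at most 10 and each $\xi_j$ by less than 3, so
$$\mathbf E[g\mid Z_1,Z_2]\le e\,\mathbf Eg,\qquad\mathbf E\big[gI\{|\xi_j|\le43\}\mid Z_1,Z_2\big]\ge e^{-1}\mathbf E\big[gI\{|\xi_j|\le40\}\big]. \tag{10}$$

Let $\alpha=U(Z')-U(Z)$ and $\beta=U(Z'')-U(Z)$. Then
$$\alpha+\beta=\sum_jI\{\chi_j(Z_1)\ne\chi_j(Z_2)\}\Big(\varphi(\xi_j+\mu_j^{-1/2})+\varphi(\xi_j-\mu_j^{-1/2})-2\varphi(\xi_j)\Big).$$
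Each second difference is nonnegative, and it is at least $\varphi''(45)/\mu_j$ when $|\xi_j|\le43$. The event in the $j$th indicator has probability at least $p_j$. By (9) and (10),
$$\mathbf E[g(\alpha+\beta)]\ge c_1\frac\ell m\,\mathbf Eg,\qquad c_1=\frac{\varphi''(45)}{2e}.$$
Also $\alpha^2+\beta^2\le2\psi(Z_1)^2+2\psi(Z_2)^2$, so (8) and (10) give
$$\mathbf E[g(\alpha^2+\beta^2)]\le66\,\frac\ell m\,\mathbf Eg.$$

Choose $\theta=c_1/132$. Since $\theta|\alpha|\le1$ and $\theta|\beta|\le1$,
$$\mathbf E\big[g(Z')+g(Z'')-2g(Z)\big]\le\mathbf E\big[g\big(-\theta(\alpha+\beta)+\theta^2(\alpha^2+\beta^2)\big)\big]\le-\frac{\theta c_1\ell}{2m}\,\mathbf Eg.$$
Lemma 3 now yields
$$\mathbf H_sg\le\exp\Big\{-\frac{\theta c_1\ell s}{4Nm}\Big\}\,\mathbf H_{s+1}g.$$
Multiplying over $1\le s<m$ gives $\mathbf E_\infty g\le\exp\{-\theta c_1f\ell/16\}\,\mathbf E_kg$. As $\ell\ge\frac12\log\min\{m,n\}$, we may take $c=\theta c_1/32$. ∎

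## 4. Tail comparison and complete convergence rates for monotone statistics

We can now state the main result. The constant $c$ is that of Lemma 4.

**THEOREM.** *There are absolute constants $0<c<C$ such that, for all integers $n\ge2$, $k\ge1$, and $2\le m\le nk$, with $f=m/(nk)$,*
$$(\min\{m,n\})^{cf}\ \le\ \rho(n,m,k)\ \le\ \min\Big\{m^{Cf},\ n,\ 1+\frac{(m-1)f}2\Big\}.$$
*In particular,*
$$n^{c/k}\le\rho(n,n,k)\le n^{C/k}.$$

Some comments precede the proof.

*Remarks.* 1. The sequence $\rho(n,n,k(n))$ is bounded if and only if $\log n=O(k(n))$. It tends to 1 if and only if $k(n)/\log n\to\infty$. Without monotonicity, a bounded factor requires $k(n)$ to be at least of order $n$. Indeed, for distinct observations, the event that each is drawn once has likelihood ratio
$$\prod_{j=1}^{n-1}(1-j/N)^{-1}\ge e^{(n-1)/(2k)}.$$

2. The case $k=1$ is ordinary sampling of $m$ items from a real population of size $N$. For all $2\le m\le N$, the best factor comparing sampling without and with replacement on monotone sets therefore lies between $m^{cm/N}$ and $m^{Cm/N}$.

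3. The theorem gives the order of $\log\rho$ whenever $m$ is at most a fixed power of $n$. We do not determine this order for all larger $m$. The constants have not been optimized, and $m^{Cf}$ improves on Propositions 1 and 2 only when $f$ is small.

4. For $k=1$ and $m=n$, both propositions are sharp up to a constant factor. With distinct observations, the dependent bootstrap sample always dominates the data. By the enumeration of parking functions [9], Efron's sample does so with probability $(n+1)^{n-1}/n^n<e/(n+1)$.

5. There is no reverse inequality when $m>k$ and the observations are distinct. The monotone event that the largest one is drawn more than $k$ times is possible only under Efron's bootstrap.

*Proof of the theorem.* The lower bound is Lemma 4. In view of Propositions 1 and 2, it remains to prove $\rho\le m^{Cf}$. Take $C=\max\{8,2C_0+4\}$.

If $f>1/8$, Proposition 2 gives $\rho\le m\le m^{8f}$. If $m<4C_0\log m$, it gives $\rho\le e^{mf/2}\le m^{2C_0f}$.

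In the remaining case, apply Lemma 2 to $k,2k,4k,\dots$ copies. The sampling fractions are $f,f/2,f/4,\dots$, so
$$\mathbf E_kg\le m^{2(C_0+2)f}\,\mathbf E_{2^jk}\,g\qquad\text{for all }j\ge1.$$
As $j\to\infty$, the probability of each of the $n^m$ sequences of observation indices tends to $n^{-m}$. Hence $\mathbf E_{2^jk}\,g\to\mathbf E_\infty g$. ∎

We return to series of the form (1). Let $\{X_n,n\ge1\}$ be arbitrary real random variables, and fix $\omega\in\Omega$ and $\varepsilon>0$. Let $T_n:\mathbf R^{m(n)}\to\mathbf R$ be monotone, $t_n$ real, and $a_n>0$. All three may depend on $\omega$. Put
$$\widehat\Sigma(r)=\sum_{n=1}^\infty n^r\,\mathbf P\Big\{\big|T_n\big(\widehat X^{(\omega)}_{n,1},\dots,\widehat X^{(\omega)}_{n,m(n)}\big)-t_n\big|\ge\varepsilon a_n\Big\},$$
and let $\Sigma^*(r)$ be the same series for Efron's bootstrap.

**COROLLARY.** *Assertions* (i)–(iii) *hold for every real $r$.*

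(i) *For all $m(n)\le nk(n)$, we have $\widehat\Sigma(r)\le\Sigma^*(r+1)$. In particular, if $\Sigma^*$ is finite for every exponent, then so is $\widehat\Sigma$.*

(ii) *If $m(n)=n$ and $k(n)\ge k$ for all $n$, then $\widehat\Sigma(r)\le\Sigma^*(r+C/k)$.*

(iii) *If $m(n)\log m(n)=O(nk(n))$, then $\Sigma^*(r)<\infty$ implies $\widehat\Sigma(r)<\infty$.*

(iv) *The order $1/k$ in* (ii) *cannot be improved. Suppose that $m(n)=n$, $k(n)=k$, and the values $X_i(\omega)$ are distinct. Then there are monotone $T_n$ and a real $r$ such that, with $t_n=0$ and $a_n=\varepsilon=1$,*
$$\Sigma^*\Big(r+\frac c{3k}\Big)<\infty\qquad\text{but}\qquad\widehat\Sigma(r)=\infty.$$

*Proof.* The event $\{|T_n-t_n|\ge\varepsilon a_n\}$ is the disjoint union of two monotone sets. Each term of $\widehat\Sigma(r)$ is therefore at most $\rho(n,m(n),k(n))$ times the corresponding term of $\Sigma^*(r)$. The two procedures coincide when $n=1$ or $m(n)=1$, so (i)–(iii) follow from the theorem.

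For (iv), take $g$ from Lemma 4 with $m=n$. Then
$$\int_0^1\Big(\mathbf P_k\{g>y\}-\tfrac12n^{c/k}\,\mathbf P_\infty\{g>y\}\Big)dy\ge\tfrac12\mathbf E_kg\ge\frac1{2n}.$$
Hence some level set $A_n=\{g>y\}$, which is monotone, satisfies
$$\mathbf P_k(A_n)\ge\frac1{2n},\qquad\mathbf P_\infty(A_n)\le2n^{-c/k}\,\mathbf P_k(A_n).$$
Choose a subsequence with $n_{i+1}\ge2n_i$ along which $\log\mathbf P_k(A_n)/\log n$ tends to a limit $-q\in[-1,0]$. Let $T_n$ be the indicator of $A_n$ on this subsequence and zero otherwise, and put $r=q+c/(3k)$.

Along the subsequence, the terms of $\widehat\Sigma(r)$ tend to infinity. The terms of $\Sigma^*(r+c/(3k))$ are at most $n_i^{-c/(3k)+o(1)}$, and so they are summable. ∎

Monotonicity cannot be omitted from (i). For $m(n)=n$, fixed $k$, and distinct observations, consider the event that no observation is drawn more than $k$ times. It is certain under the dependent bootstrap. Multinomial counts are negatively associated [7], so under Efron's bootstrap its probability is at most $\mathbf P\{\operatorname{Bin}(n,1/n)\le k\}^n$, which decays exponentially.
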